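# Midpoint Steps and Iteration Bounds below √n for Two Classes of Nonlinear $P_*(\kappa)$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng, Roos, Terlaky and Yoshise proved an $O((1+\kappa)(1+\mathcal L)^2\sqrt n\log n\log\frac n\epsilon)$ iteration bound for strictly feasible nonlinear $P_*(\kappa)$ complementarity problems satisfying a smoothness inequality with constant $\mathcal L$. We give a method whose iterations have the same order of cost: one evaluation of the mapping, one Jacobian, and $O(n^3)$ arithmetic operations.

Suppose their inequality holds for all directions of relative length at most $R$. For fixed $\kappa$ and $\mathcal L$, we replace the factor $\sqrt n\log n$ by $\sqrt n$ if $R=1$, by $n^{1/4}\sqrt{\log n}$ if $R=\sqrt n$, and by $\sqrt{\log n}$ if $R=n$. Their own analysis applies the inequality to directions of relative length of order $n$.

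We also treat mappings with convex components that satisfy a scaled Lipschitz type condition with constant $\gamma$. For fixed $\kappa$ and $\gamma$, the factor is then $n^{\gamma/(2\gamma+1)}$.

## 1 Introduction

This paper concerns the complementarity problem

$$\text{(CP)}\qquad \text{find }(x,s)\ge0\ \text{ with }\ s=f(x),\quad xs=0,$$

where $xs$ is the componentwise product. For affine $f$ it is a linear complementarity problem (LCP). We call $x>0$ an *$\epsilon$-solution* if $f(x)>0$ and $x^Tf(x)\le\epsilon$.

Kojima, Megiddo, Noma and Yoshise [8] introduced $P_*(\kappa)$ LCPs and analyzed interior point methods (IPMs) for them. The classical iteration bound is $O((1+\kappa)\sqrt n)$ per halving of the gap $x^Ts$. Ma, Végh and Vladu [10] recently improved it to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. For linear optimization, Jiang, Kyng and Zöcklein [5] reduce the gap by a constant factor with one matrix inversion followed by a fixed point computation.

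For nonlinear mappings, the usual analyses rest on a smoothness condition, such as the scaled Lipschitz condition of Zhu [13] or one of its relatives; see [2, 4, 12]. Peng, Roos, Terlaky and Yoshise [11] proposed such a condition with a constant $\mathcal L$ and studied large-update methods based on self-regular proximities. In their main result, Theorem 4.11, the exponent of $n$ is $\frac{q+1}{2q}$, where $q$ is the barrier degree. For $q=\log n$ their bound is

$$O\Big((1+\kappa)(1+\mathcal L)^2\sqrt n\,\log n\,\log\frac n\epsilon\Big).\tag{1}$$

To our knowledge, all published IPM bounds for nonlinear CPs under these conditions require order $\sqrt n$ or more evaluations of $f$ per halving of the gap, however small the smoothness constant is.

We lower this exponent for two classes of problems. An iteration of our method evaluates $f$ and $\nabla f$ once, inverts one matrix, and takes $O(n^3)$ operations in total. The table lists the iteration bounds. It assumes a $P_*(\kappa)$ mapping and a strictly feasible starting point whose products $x_is_i$ lie between $n^{-O(1)}$ and $n^{O(1)}$. We write $K=(1+\kappa)(1+\mathcal L)$ and omit the common factor $O(\log\frac n\epsilon)$.

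| Smoothness assumption | Iterations |
|---|---|
| Inequality of [11] for all $\Vert\Delta x/x\Vert\le 1$ | $K\sqrt n$ |
| Inequality of [11] for all $\Vert\Delta x/x\Vert\le\sqrt n$ | $K\log n+n^{1/4}\sqrt{K\log n}$ |
| Inequality of [11] for all $\Vert\Delta x/x\Vert\le n$ | $K+\sqrt{K\log n}$ |
| Convex $C^2$ components and condition (3) below, $\gamma$ fixed | $(1+\kappa)\,n^{\gamma/(2\gamma+1)}$ |

The analysis in [11] uses its inequality at the scale of the third row (Remark 2.3). The first three rows follow from one theorem under a weaker condition. The second and third rows concern mappings whose curvature is small in the local norm. The last row needs no such smallness. For example, it gives the exponent $3/7$ for monotone mappings with quartic congestion terms (Example 2.6).

The method linearizes $f$, solves a weighted LCP for a distant target, and moves halfway to its solution. Stopping halfway keeps every linearized slack above half of its old value, although other coordinates may grow by large factors. The main work is to bound the linearization error along such a long step.

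Several ingredients are known. Linearizing $f$ while retaining the complementarity conditions is Josephy's idea [6]. The one-sided proximity follows Ai and Zhang [1], and the use of targets follows Jansen, Roos, Terlaky and Vial [3]. The subproblem is solved by the partial updating technique of Karmarkar [7] and of Kojima, Mizuno and Yoshise [9]. Lemma 4.3(i) is a $P_*(\kappa)$ form of the $\ell_1$ stability of the central path that is also used in [5].

Section 2 states the assumptions and gives examples. Section 3 describes the algorithm, and Section 4 establishes its complexity. Section 5 contains concluding remarks.

## 2 Preliminary Results on $P_*(\kappa)$ Mappings and Smoothness Conditions

Throughout, $n\ge2$, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. Products, quotients, maxima and scalar functions of vectors are taken componentwise. We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. Arithmetic is over the reals.

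**Definition 2.1** Let $\kappa\ge0$. A matrix $M$ is a $P_*(\kappa)$ matrix if
$$h^TMh+4\kappa\sum_{i}\big(h_i(Mh)_i\big)^+\ge0\qquad\text{for all }h\in\Re^n .$$

We use this property only through the following form of [8, Lemma 3.4].

**Lemma 2.2** *Let $M$ be a $P_*(\kappa)$ matrix. If $h\,(Mh)=r^2-z^2$ for vectors $h,r,z$, then $\|z\|^2\le(1+4\kappa)\|r\|^2$.*

**Proof:** Since $(h_i(Mh)_i)^+\le r_i^2$, Definition 2.1 gives $0\le\|r\|^2-\|z\|^2+4\kappa\|r\|^2$. □

Let $\mathcal F=\{x>0:f(x)>0\}$. Two assumptions hold throughout the paper.

**A.1** *A point $x^0\in\mathcal F$ is given. We put $s^0=f(x^0)$.*

**A.2** *The mapping $f$ is continuously differentiable on $\Re^n_{++}$, and $\nabla f(x)$ is a $P_*(\kappa)$ matrix for all $x\in\mathcal F$.*

Every continuously differentiable $P_*(\kappa)$ mapping satisfies A.2, by [11, Lemma 2.10]. For $x\in\mathcal F$ we define
$$s=f(x),\qquad v=\sqrt{xs},\qquad w=\sqrt{x/s},\qquad \|h\|_x^2=\|h/w\|^2+\|w\,\nabla f(x)h\|^2 .$$
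We write $v_{\min}$ for the smallest component of $v$, and $v^0=\sqrt{x^0s^0}$. Unlike [11], we do not divide $v$ by $\sqrt\mu$.

The smoothness assumption of [11] enters the proofs there as inequality (32). We need only the case $\chi=\alpha e$ of that inequality, and we make the range of directions explicit.

**A.3$(R)$** *For every $x\in\mathcal F$, every $\Delta x$ with $\|\Delta x/x\|\le R$, and all sufficiently small $\alpha>0$,*
$$\big\|w\,(\nabla f(x+\alpha\Delta x)-\nabla f(x))\Delta x\big\|\le\mathcal L\,\alpha\,\|w\,\nabla f(x)\Delta x\| .\tag{2}$$

**Remark 2.3** In [11], this inequality is applied to the search direction at points whose proximity is of order $n$. These directions are long.

Take $f(x)=x$ and $\mu=1$, and let $\psi$ be the kernel function of [11]. The search direction then satisfies $\Delta x/x=-\psi'(v)/(2v)$. For $v=2e$ its norm has order $\sqrt n$. If we lower $v_1$ until $\psi(v_1)=n$ with $v_1<1$, the proximity still has order $n$. Convexity of $\psi$ gives $|\psi'(v_1)|\ge n$, so $\|\Delta x/x\|\ge n/2$.

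On the other hand, imposing (2) for all $R$ forces $f$ to be locally affine on $\mathcal F$. This follows by letting $R\to\infty$ in the proof of Lemma 2.4(i). For this reason we keep $R$ finite.

Our theorem assumes one of the next two conditions. Let
$$\mathcal F_0=\{x\in\mathcal F:\ x^Tf(x)\le9\,(x^0)^Ts^0\}.$$

**S$(\lambda)$** *For all $x\in\mathcal F_0$ and $h\in\Re^n$,*
$$\limsup_{t\downarrow0}\frac1t\big\|w\,(\nabla f(x+th)-\nabla f(x))h\big\|\le\frac{\lambda}{v_{\min}}\|h\|_x^2 .$$

**C$(\gamma)$** *Each $f_i$ is convex and twice continuously differentiable on $\Re^n_{++}$, and*
$$\big\|x\,\nabla^2f(x)[h,h]\big\|_1\le\gamma\,\big\|h\,(\nabla f(x)h)\big\|_1\qquad\text{for all }x>0,\ h\in\Re^n.\tag{3}$$

Here $\nabla^2f(x)[h,h]$ has components $h^T\nabla^2f_i(x)h$. The scaled Lipschitz condition with constant $\mathcal M$ requires, for small $\|h/x\|$,
$$\|x(f(x+h)-f(x)-\nabla f(x)h)\|_1\le\mathcal M\,|h^T\nabla f(x)h| .$$
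For $C^2$ mappings it implies (3) with $\gamma=2\mathcal M$, by Taylor's formula.

**Lemma 2.4** *(i) Assumption A.3$(R)$ implies S$(\mathcal L/(2R))$.*

*(ii) For a $C^2$ mapping, inequality (3) implies S$(\gamma/2)$.*

**Proof:** (i) For $h\ne0$, apply (2) with $\Delta x=Rh/\|h/x\|$ and $\alpha=t\|h/x\|/R$. This bounds the left side of S$(\lambda)$ by
$$\frac{\mathcal L}R\|h/x\|\,\|w\nabla f(x)h\|\le\frac{\mathcal L}{Rv_{\min}}\|h/w\|\,\|w\nabla f(x)h\|\le\frac{\mathcal L}{2Rv_{\min}}\|h\|_x^2 .$$

(ii) Use $w=x/v$ and $\|h(\nabla f(x)h)\|_1\le\frac12\|h\|_x^2$. □

In both examples below, $M$ is an arbitrary positive semidefinite matrix, not necessarily symmetric.

**Example 2.5** Consider the discretized integral operator
$$f_i(x)=(Mx)_i+x_i+\frac1n\sum_jg_{ij}(x_j),\qquad |g_{ij}'|\le\tfrac12,\quad|g_{ij}''|\le1 .$$
Then $\|h\|_x^2\ge2h^T\nabla f(x)h\ge\|h\|^2$ and $|h^T\nabla^2f_i(x)h|\le\|h\|^2/n$. So S$(\lambda)$ holds with $\lambda=\sup_{\mathcal F_0}\|x\|/n$. Strong monotonicity gives $\|x-x^0\|^2\le20(x^0)^Ts^0$ on $\mathcal F_0$. Hence $\lambda=O(n^{-1/2})$ whenever $\|x^0\|^2+(x^0)^Ts^0=O(n)$.

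**Example 2.6** For $p\ge1$ and nonzero vectors $u_j\ge0$, let
$$f(x)=Mx+b+\sum_j(u_j^Tx)^p\,u_j .$$
Path formulations of traffic equilibrium with power-law link costs have this form. The components are convex, and
$$\|x\nabla^2f(x)[h,h]\|_1=p(p-1)\sum_j(u_j^Tx)^{p-1}(u_j^Th)^2\le(p-1)\,h^T\nabla f(x)h .$$
Thus C$(p-1)$ holds, whatever the size of the data. Multiplying the components of $f$ by constants in $[1,1+4\kappa]$ gives $P_*(\kappa)$ mappings, in general not monotone, that satisfy C$((1+4\kappa)(p-1))$.

## 3 A New Interior-Point Method for $P_*(\kappa)$ CPs

The method keeps a point $x\in\mathcal F$ and a number $\beta>0$, which acts as a floor for $v$. The proximity
$$\Phi(v,\beta)=\|(e-v/\beta)^+\|$$
measures only the components that lie below the floor.

There is one free parameter $\delta>0$. We put
$$\theta=\frac\delta{\sqrt n},\qquad\eta=\frac14\min\{1,\delta\},\qquad E=121(1+4\kappa)\delta^2 .$$

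Under S$(\lambda)$, let $\Lambda=\lambda\log(3+1/\lambda)$, with $\Lambda=0$ for $\lambda=0$. With $c=10^{-8}$ and the convention $1/0=\infty$, we choose
$$\delta=c\,\min\Big\{\frac{\sqrt n}{1+\kappa},\ \frac1{\sqrt{(1+\kappa)\Lambda}},\ \frac1{(1+\kappa)\Lambda}\Big\}.\tag{4}$$

Under C$(\gamma)$, we choose $\delta$ as the unique positive root of
$$E\,(2E+5)^\gamma=\delta\sqrt n .\tag{5}$$

Both choices satisfy
$$E\le\delta\sqrt n,\qquad\text{that is,}\qquad(1+4\kappa)\theta\le\frac1{121}.\tag{6}$$

**Algorithm.** Start with $x=x^0$ and $\beta=v^0_{\min}$. While $x^Ts>\epsilon$, perform the following steps.

1. Choose a target $\bar v$ and a new floor $\beta_+$.
   - *Centering iteration.* If $\|v\|>8\sqrt n\beta$, set $\bar v=\max\{v,(1+2\theta)\beta e\}$ and $\beta_+=(1+\theta)\beta$.
   - *Reduction iteration.* Otherwise, lower $\beta$ to $\|v\|/(8\sqrt n)$. Then set $\bar v=\max\{(1-\theta)v,\beta e\}$ and $\beta_+=\beta$.
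2. By the procedure of Lemma 4.2, find $\Delta x$ and $\Delta s=\nabla f(x)\Delta x$ such that
$$\tilde x=x+\Delta x>0,\qquad\tilde s=s+\Delta s>0,\qquad\|\tilde v-\bar v\|\le\frac{\eta\beta}4,\quad\text{where }\tilde v=\sqrt{\tilde x\tilde s}.\tag{7}$$
3. Set $x:=x+\frac12\Delta x$, $s:=f(x)$ and $\beta:=\beta_+$.

Step 2 uses only the vector $s$ and the matrix $\nabla f(x)$. It needs no further evaluation of $f$ or its derivatives.

## 4 Complexity of the Algorithm

We first show how to compute the direction. We then estimate the linearization error and the proximity after a step, and finally count the iterations.

Sections 4.1–4.3 treat a single iteration, under the hypothesis that after Step 1
$$x\in\mathcal F,\qquad\Phi(v,\beta)\le\eta,\qquad\|v\|\le2\|v^0\|.\tag{8}$$
Replacing $f$ by $f/\beta^2$ changes neither our assumptions nor the set $\mathcal F_0$. In these subsections we therefore take $\beta=1$. Then $\|v\|\ge8\sqrt n$, and (6) gives
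$$E\le\frac{\delta\|v\|}8,\qquad\sqrt E\le\frac{\|v\|}{88}.\tag{9}$$

### 4.1 The search direction

**Lemma 4.1** *We have $v\ge\frac34e$, $\bar v\ge e$ and $\|\bar v-v\|\le10\delta$. If (7) holds and $m=(v+\tilde v)/2$, then:*

*(i) $\tilde v\ge\frac34e$, $\ v/2\le\tilde v\le2v$, and $\|\tilde v-v\|\le11\delta$;*

*(ii) $\|(\beta_+e-m)^+\|\le\frac58\eta$;*

*(iii) $\|m\|\le\|v\|+\frac32\delta$ in a centering iteration, and $\|m\|\le\|v\|-3\delta$ in a reduction iteration.*

**Proof:** The bound $v\ge\frac34e$ follows from $\eta\le\frac14$, and $\bar v\ge e$ holds by definition.

In a centering iteration, $0\le\bar v-v\le2\theta e+(e-v)^+$. So $\|\bar v-v\|\le\frac94\delta$.

In a reduction iteration, $\theta\|v\|=8\delta$ and $\bar v=(1-\theta)v+u$, where $0\le u\le\theta e+(e-v)^+$. Hence $\|u\|\le\frac54\delta$ and $\|\bar v-v\|\le10\delta$. Also
$$\|(v+\bar v)/2\|\le\|v\|-4\delta+\tfrac58\delta .$$

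In both cases $(1-\theta)v\le\bar v\le\frac43(1+2\theta)v$ and $\|\tilde v-\bar v\|\le\frac1{16}\min\{1,\delta\}$. Together with the preceding bounds, this gives (i) and (iii).

Finally, $\bar v\ge(2\beta_+-1)e$ in both cases. So $\beta_+e-m\le\frac12(e-v)+\frac12(\bar v-\tilde v)$, which gives (ii). □

**Lemma 4.2** *A direction satisfying (7) can be computed with one inversion of a matrix of order $2n$ and $O(n^2N+nN^4)$ further operations, where $N=O(1+(1+\kappa)\delta)$. In particular, $O(n^3)$ operations suffice.*

**Proof:** Put
$$J=\nabla f(x),\qquad k=\sqrt{1+4\kappa},\qquad\nu=\min\Big\{\frac1{30k^2},\frac\eta4\Big\},\qquad N=\Big\lceil\frac{10\delta}\nu\Big\rceil .$$
This $N$ has the stated order. The targets $u^j=v+\frac jN(\bar v-v)$ satisfy $u^j\ge\frac34e$ and $\|u^j-u^{j-1}\|\le\nu$.

*The procedure.* We maintain a positive pair $(y,\sigma)$ with $\sigma=s+J(y-x)$, and a vector $d>0$. Write $\pi=\sqrt{y\sigma}$ and $\phi=\log(\sqrt{y/\sigma}/d)$. Before step $j$ we require
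$$\|\pi-u^{j-1}\|\le\nu,\qquad\|\phi\|_\infty\le\frac1{40k}.\tag{10}$$
This holds initially with $(y,\sigma,d)=(x,s,w)$. In step $j$, set $r=u^j-\pi$ and solve
$$\Delta\sigma=J\Delta y,\qquad\Delta y/d+d\,\Delta\sigma=2r.\tag{11}$$
Add $(\Delta y,\Delta\sigma)$ to $(y,\sigma)$. Then reset $d_i:=\sqrt{y_i/\sigma_i}$ for each $i$ with $|\phi_i|>1/(40k)$.

*Correctness.* Write $\Delta y/d=r+z$ and $d\Delta\sigma=r-z$. Lemma 2.2 gives $\|z\|\le k\|r\|$. In particular, (11) is nonsingular for every $d>0$.

By (10), $\|r\|\le2\nu$, and the vectors $y/d=\pi\exp(\phi)$ and $d\sigma=\pi\exp(-\phi)$ are at least $\frac23e$. Therefore
$$\|\Delta y/y\|\le\frac1{5k},\qquad\|\Delta\sigma/\sigma\|\le\frac1{5k},\tag{12}$$
and the new pair is positive. Its vector $\pi_+$ satisfies
$$\pi_+^2-(u^j)^2=2\pi r(\cosh\phi-e)-2\pi z\sinh\phi-z^2 .$$
Divide by $\pi_++u^j\ge u^j$ and use $\pi\le1.1\,u^j$. This yields
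$$\|\pi_+-u^j\|\le2.2\|\phi\|_\infty^2\|r\|+2.3\|\phi\|_\infty\|z\|+\tfrac43\|z\|^2\le\tfrac12\|r\|\le\nu .$$
So (10) is preserved. After $N$ steps, $(\tilde x,\tilde s)=(y,\sigma)$ satisfies (7).

*Cost.* By (12), one step changes $\log\sqrt{y/\sigma}$ by a vector of norm at most $2/(5k)$. The squares of all coordinate changes thus sum to at most $4N/(25k^2)$.

Consider one reset of $d_i$, and the changes in coordinate $i$ since $d_i$ was last set. There are at most $N$ of them, and their sum exceeds $1/(40k)$ in absolute value. By the Cauchy–Schwarz inequality, their squares sum to at least $1/(1600k^2N)$. Hence there are at most $256N^2$ resets.

A reset alters two entries in one row of the matrix of (11). We store its inverse as the initial inverse plus $O(N^2)$ rank-one terms. A Sherman–Morrison update needs one column and two rows of the inverse, at cost $O(nN^2)$. A solve costs $O(n^2+nN^2)$. The total is $O(n^2N+nN^4)$. Finally, $N=O(\sqrt n)$ by (6). □

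### 4.2 Ingredients for estimating the proximity

For $0\le t\le\frac12$ define
$$\hat x(t)=x+t\Delta x,\qquad\hat s(t)=s+t\Delta s,\qquad\hat v=\sqrt{\hat x\hat s},\qquad\hat w=\sqrt{\hat x/\hat s},$$
and put
$$a=\big(\sqrt{x\tilde s}-\sqrt{\tilde xs}\big)^2,\qquad\Gamma=2E+3,\qquad Q(t)=\frac{E(1+E)}{1+tE}.$$

**Lemma 4.3** *For $0\le t'\le t\le\frac12$ the following hold.*

*(i) $\Delta x\Delta s=(\tilde v-v)^2-a$, with $\|\tilde v-v\|^2\le E$ and $e^Ta\le E$.*

*(ii) $\hat v(t)^2=((1-t)v+t\tilde v)^2+t(1-t)a\ge\frac12(e+ta)$, and $\|\hat v(t)\|\le1.1\|v\|$.*

*(iii) $-e<\Delta x/x\le\Gamma e$.*

*(iv) $\|\Delta x/\hat w(t)\|^2+\|\hat w(t)\Delta s\|^2\le10\,Q(t)$.*

*(v) We have*
$$\hat s(t)\ge\tfrac12\hat s(t'),\qquad\hat x(t)\le\frac{1+t\Gamma}{1+t'\Gamma}\,\hat x(t'),\qquad\hat w(t)^2\le5\,\frac{1+tE}{1+t'E}\,\hat w(t')^2 .$$

**Proof:** The identities in (i) and (ii) follow by expansion from $x\tilde s+\tilde xs=a+2v\tilde v$. The bounds in (i) follow from Lemma 4.1(i) and Lemma 2.2. For the bounds in (ii), use $v,\tilde v\ge\frac34e$, the estimate $\|\hat v\|\le\|v\|+\sqrt E$, and (9).

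Statement (iii) follows from
$$0<\tilde x/x=\tilde xs/v^2\le(a+2v\tilde v)/v^2\le(2E+4)e .$$

For (iv), note that $\hat s\Delta x-\hat x\Delta s=\tilde xs-x\tilde s$. The square of this vector is $a(a+4v\tilde v)$. Lemma 4.1(i) gives $v\tilde v\le2\hat v^2$. Hence
$$(\Delta x/\hat w)^2+(\hat w\Delta s)^2=\frac{a(a+4v\tilde v)}{\hat v^2}+2\Delta x\Delta s\le\frac{2a^2}{e+ta}+6a+2(\tilde v-v)^2 .$$
Since $a_i/(1+ta_i)\le E/(1+tE)$, the components sum to at most $2E^2/(1+tE)+8E\le10Q(t)$.

The first two bounds in (v) follow from $\Delta s>-s$ and (iii). The third follows from them, because
$$\frac{1+t\Gamma}{1+t'\Gamma}\le\frac52\cdot\frac{1+tE}{1+t'E}. \qquad\square$$

The linearization error is
$$\rho(t)=f(\hat x(t))-\hat s(t).$$
It is continuously differentiable, with $\rho(0)=\rho'(0)=0$. Under either smoothness condition we shall prove
$$\Big\|\big(\rho(\tfrac12)/\hat s(\tfrac12)\big)^-\Big\|\le\frac\eta8,\qquad\hat x(\tfrac12)^T\rho(\tfrac12)\le\frac{\delta\|v\|}4 .\tag{13}$$

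**Lemma 4.4** *If S$(\lambda)$ holds and $\delta$ is given by (4), then (13) holds.*

**Proof:** From (4) and $E\le484(1+\kappa)\delta^2$ we obtain
$$\lambda E\le\Lambda E\le2000\,c\,\eta,\qquad\lambda\sqrt E\le22c .\tag{14}$$
Let $T\in(0,\frac12]$ be maximal such that
$$|\rho(t)|\le\tfrac12\hat s(t),\qquad\|\hat w(t)\rho'(t)\|^2\le Q(t)\qquad\text{for }0\le t\le T.\tag{15}$$
We show that both inequalities are strict at $T$, which forces $T=\frac12$.

Let $t\le T$. Then $\hat x(t)\in\mathcal F$. Its gap is at most $\frac32\|\hat v\|^2\le9\|v^0\|^2$, by Lemma 4.3(ii) and (8). So $\hat x(t)\in\mathcal F_0$. Moreover,
$$\hat xf(\hat x)\ge\tfrac14e,\qquad\tfrac23\hat w^2\le\hat x/f(\hat x)\le2\hat w^2 .$$
As $\nabla f(\hat x)\Delta x=\Delta s+\rho'$, Lemma 4.3(iv) and (15) give
$$\|\Delta x\|^2_{\hat x(t)}\le\tfrac32\|\Delta x/\hat w\|^2+4\|\hat w\Delta s\|^2+4\|\hat w\rho'\|^2\le44\,Q(t).$$

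Apply S$(\lambda)$ at $\hat x(t)$ with $h=\Delta x$. The continuous function $\rho'$ then has uniformly bounded right Dini derivatives on $[0,T)$, so it is Lipschitz on $[0,T]$. For almost every $t$,
$$\|\hat w\rho''\|\le\sqrt{3/2}\cdot2\lambda\cdot44\,Q\le110\,\lambda Q .\tag{16}$$
We have $\int_0^{1/2}Q=(1+E)\log(1+E/2)\le2E\log(3+E)$. Since $\lambda E\le1$, (14) yields
$$\zeta:=\int_0^T\|\hat w\rho''\|\,dt\le220\,\Lambda E\le\frac\eta{100}.$$

For the first inequality in (15), write $\rho(t)=\int_0^t(t-t')\rho''(t')\,dt'$. By Lemma 4.3(ii) and (v), and because $1/\hat s=\hat w/\hat v$,
$$\|\rho(t)/\hat s(t)\|\le\int_0^t\|\rho''(t')/\hat s(t')\|\,dt'\le2\zeta\le\frac\eta{50}.\tag{17}$$

For the second, note that $\int_0^1(1+t'E)^{-3/2}dt'\le2/(1+E)$. So Lemma 4.3(v) and (16) give
$$\|\hat w(t)\rho'(t)\|\le110\lambda E(1+E)\sqrt{5(1+tE)}\int_0^t\frac{dt'}{(1+t'E)^{3/2}}\le500\,\lambda E\sqrt{1+tE}.$$
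The ratio of the right side to $\sqrt{Q(t)}$ is at most
$$500\lambda\sqrt{E(1+E)}\le500(\lambda\sqrt E+\lambda E)<\tfrac12 ,$$
by (14). Hence $T=\frac12$, and (17) gives the first part of (13).

For the second part, use $\hat x(\frac12)=\hat x(t)+(\frac12-t)\Delta x$. By Lemma 4.3(ii), (iv) and (9),
$$\|\hat x(\tfrac12)/\hat w(t)\|\le\|\hat v(t)\|+\tfrac12\sqrt{10E(1+E)}\le2(\|v\|+E).$$
Consequently
$$\hat x(\tfrac12)^T\rho(\tfrac12)=\int_0^{1/2}(\tfrac12-t)\,\hat x(\tfrac12)^T\rho''(t)\,dt\le(\|v\|+E)\,\zeta\le\frac{\delta\|v\|}4 .$$
The last step uses $\eta\le\delta/4$, $\eta\le\frac14$ and (9). □

When the components are convex, the error cannot decrease a slack. Only its contribution to the gap matters, and that contribution may be large.

**Lemma 4.5** *If C$(\gamma)$ holds and $\delta$ is given by (5), then (13) holds.*

**Proof:** Convexity gives $\rho''\ge0$ and $\rho\ge0$. This proves the first part of (13).

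Let $g(t)=\|\Delta x\,(\nabla f(\hat x(t))\Delta x)\|_1$. This function is Lipschitz, and $g(0)\le2E$ by Lemma 4.3(i). By (3), $\|\hat x\rho''\|_1\le\gamma g$. Using Lemma 4.3(iii), we obtain for almost every $t$
$$g'\le\|\Delta x\,\rho''\|_1\le\gamma\,\|\Delta x/\hat x\|_\infty\,g\le\gamma\Big(\frac1{1-t}+\frac\Gamma{1+t\Gamma}\Big)g .$$
Gronwall's inequality gives $g(t)\le2E\,2^\gamma(1+t\Gamma)^\gamma$.

By Lemma 4.3(v), and since $1+\Gamma/2\le\Gamma$,
$$\begin{aligned}\hat x(\tfrac12)^T\rho(\tfrac12)&\le\frac12\int_0^{1/2}\frac{1+\Gamma/2}{1+t\Gamma}\,\gamma\,g(t)\,dt\\&\le E\,2^\gamma\,\frac{(1+\Gamma/2)^{\gamma+1}}\Gamma\le E(2+\Gamma)^\gamma=E(2E+5)^\gamma .\end{aligned}$$
By (5), the last expression equals $\delta\sqrt n\le\delta\|v\|/8$. □

### 4.3 Estimate of the proximity after a step

**Lemma 4.6** *Suppose (13) holds. Then $x_+=\hat x(\frac12)$ lies in $\mathcal F$, and $v_+=\sqrt{x_+f(x_+)}$ satisfies $\Phi(v_+,\beta_+)\le\eta$. Moreover,*
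$$\|v_+\|\le\begin{cases}\|v\|+2\sqrt n\,(\beta_+-\beta)&\text{in a centering iteration,}\\ (1-\theta/4)\,\|v\|&\text{in a reduction iteration.}\end{cases}$$

**Proof:** Put $\xi=(\rho(\frac12)/\hat s(\frac12))^-$. Then $f(x_+)\ge\hat s(\frac12)(e-\xi)>0$, so $x_+\in\mathcal F$.

Lemma 4.3(ii) gives $\hat v(\frac12)\ge m$. Hence $v_+\ge\min\{m,\beta_+e\}(e-\xi)$. By Lemma 4.1(ii),
$$\|(\beta_+e-v_+)^+\|\le\|(\beta_+e-m)^+\|+\beta_+\|\xi\|\le\tfrac58\eta+\tfrac18\beta_+\eta\le\beta_+\eta .$$

Next, Lemma 4.3(i) and (ii), (9), (13) and $\|v\|\le2\|m\|$ give
$$\|v_+\|^2=\|m\|^2+\tfrac14e^Ta+x_+^T\rho(\tfrac12)\le\|m\|^2+\delta\|m\| .$$
So $\|v_+\|\le\|m\|+\delta/2$. The claim now follows from Lemma 4.1(iii), since $\delta=\sqrt n(\beta_+-\beta)$ in a centering iteration and $\delta=\theta\|v\|/8$ in a reduction iteration. □

### 4.4 Complexity of the algorithm for CP

We now drop the normalization $\beta=1$. The conclusions of Lemma 4.6 do not depend on it. For $0<\epsilon\le(x^0)^Ts^0$, put
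$$L_\epsilon=\log\frac{4(x^0)^Ts^0}\epsilon+\log\frac{(x^0)^Ts^0}{n\min_ix_i^0s_i^0}.$$
If $\epsilon\le1$ and the products $x_i^0s_i^0$ lie between $n^{-O(1)}$ and $n^{O(1)}$, then $L_\epsilon=O(\log\frac n\epsilon)$. This covers the starting points underlying (1).

**Theorem 4.7** *Assume A.1 and A.2.*

*(i) If S$(\lambda)$ holds, the algorithm with the choice (4) finds an $\epsilon$-solution in*
$$O\Big(\Big[(1+\kappa)(1+\Lambda\sqrt n)+\sqrt{(1+\kappa)\Lambda n}\Big]L_\epsilon\Big)$$
*iterations, where $\Lambda=\lambda\log(3+1/\lambda)$.*

*(ii) If C$(\gamma)$ holds, the algorithm with the choice (5) finds an $\epsilon$-solution in*
$$O\Big((1+\kappa)\max\Big\{7^\gamma,\ \Big(\frac n{1+\kappa}\Big)^{\frac\gamma{2\gamma+1}}\Big\}L_\epsilon\Big)$$
*iterations.*

*The implied constants are absolute. Each iteration uses one evaluation of $f$, one evaluation of $\nabla f$, and $O(n^3)$ arithmetic operations.*

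**Proof:** We first verify (8) by induction. Initially $\Phi=0$, and lowering $\beta$ does not increase $\Phi$. By Lemmas 4.4–4.6, the first two conditions in (8) are preserved.

After a reduction iteration we have $\|v_+\|\le8\sqrt n\beta_+$. So all centering iterations come first.

During the centering iterations, $\|v\|-2\sqrt n\beta$ does not increase. At the start of each of them,
$$8\sqrt n\beta<\|v\|\le\|v^0\|+2\sqrt n\beta .$$
Thus $\sqrt n\beta\le\|v^0\|/6$, and $\|v_+\|\le\|v^0\|+2\sqrt n\beta_+\le2\|v^0\|$. Reduction iterations decrease $\|v\|$. Hence (8) holds throughout.

Each centering iteration multiplies $\beta$ by $1+\theta$, starting from $v^0_{\min}$. Their number is therefore at most
$$1+\frac2\theta\log\frac{\|v^0\|}{\sqrt n\,v^0_{\min}} .$$
By Lemma 4.6, the number of reduction iterations is at most
$$1+\frac4\theta\log\frac{2\|v^0\|}{\sqrt\epsilon}.$$
The total is at most $2+2L_\epsilon/\theta$. Substituting (4) into $1/\theta=\sqrt n/\delta$ proves (i).

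For (ii), equation (5) can be written in the two forms
$$\frac1\theta=121(1+4\kappa)(2E+5)^\gamma,\qquad121\,E\,(2E+5)^{2\gamma}=\frac n{1+4\kappa}.$$
If $E\le1$, then $2E+5\le7$. If $E>1$, then $2E+5\le7E$, and the second form gives $(2E+5)^{2\gamma+1}\le n/(1+\kappa)$. Substituting into the first form proves (ii).

The cost of an iteration follows from Lemma 4.2. □

**Corollary 4.8** *Assume A.1, A.2 and A.3$(R)$ with $R\ge1$, and let $K=(1+\kappa)(1+\mathcal L)$. Then the algorithm finds an $\epsilon$-solution in*
$$O\Big(\Big[1+\kappa+\frac{K\sqrt n\,\log(2+R)}R+\sqrt{\frac{Kn\log(2+R)}R}\Big]L_\epsilon\Big)$$
*iterations. In particular, the bound is*

*(i) $O(K\sqrt n\,L_\epsilon)$ for $R=1$;*

*(ii) $O\big((K\log n+n^{1/4}\sqrt{K\log n})L_\epsilon\big)$ for $R=\sqrt n$;*

*(iii) $O\big((K+\sqrt{K\log n})L_\epsilon\big)$ for $R=\Omega(n)$.*

**Proof:** By Lemma 2.4(i), Theorem 4.7(i) applies with $\lambda=(1+\mathcal L)/(2R)$. For this value, $\Lambda\le\lambda\log(3+2R)$. □

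**Remark 4.9** Let $\kappa$, $\mathcal L$ and $\gamma$ be fixed. In Corollary 4.8(ii), and in Theorem 4.7(ii) with $\gamma\ge\frac12$, we have $\delta=O(n^{1/4})$. By Lemma 4.2, an iteration then costs only $O(n^{9/4})$ operations beyond its single matrix inversion.

## 5 Concluding Remarks

Corollary 4.8 improves (1) for every $R\ge1$. For bounded $R$, the gain is only the factor $(1+\mathcal L)\log n$. The exponent of $n$ falls below $\frac12$ once $R$ is a positive power of $n$.

Under C$(\gamma)$, the exponent is below $\frac12$ for every fixed $\gamma$. For the monotone mappings of Example 2.6 it is $\frac13$ when $p=2$ and $\frac37$ when $p=4$. If $\gamma$ is large, Lemma 2.4(ii) and Theorem 4.7(i) give the alternative bound $O((1+\kappa)(1+\gamma)\sqrt n\,L_\epsilon)$, which does not require convexity.

The results have some limitations. The algorithm needs a strictly feasible point and upper bounds on $\kappa$ and on the smoothness constant. The numerical constants have not been optimized. For affine $f$ the method reduces to partial updating, and its dependence on $\kappa$ is linear. For LCPs with very large $\kappa$, the bound of [10] therefore remains better.

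Two questions remain. We have not proved that the exponents $\frac14$ and $\frac\gamma{2\gamma+1}$ are optimal. It is also unclear whether Theorem 4.7(ii) has a counterpart for concave components, where the linearization error can destroy feasibility.
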